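\documentclass[pra,notitlepage,amsmath,amssymb]{revtex4}
\usepackage{hyperref}

\def\R{\operatorname{Re}}
\def\I{\operatorname{Im}}
\def\Var{\operatorname{Var}}
\def\bbR{{\mathbb R}}
\def\bbC{{\mathbb C}}
\def\bbZ{{\mathbb Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Counting interacting bosons on a ring: a Lee--Yang theorem and,
for most arcs, the Fisher--Hartwig exponent of the Lieb--Liniger ground state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the generating function $\chi(\kappa)=\langle e^{2\pi i\kappa\hat Q}\rangle$
of the number of particles on an arc in the ground state of the Lieb--Liniger gas on
a ring, at arbitrary repulsion. We prove that, for every particle number $N$ and every
arc, all zeros of $\chi$ have half-integer real part. The particle count is therefore
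a sum of independent Bernoulli variables, as it is for free fermions. We then let
$N\to\infty$ at fixed density, with the arc covering a fraction $\alpha$ of the ring.
For $\alpha$ outside a set whose measure tends to zero, we prove that
$\ln\chi=2\pi i\kappa\alpha N-(2K\kappa^2+o(1))\ln N$ in the entire strip
$|\R\kappa|<1/2$, where $K$ is the Luttinger parameter. The zeros are located by means
of a Gaussian kernel that commutes with the Hamiltonian. The exponent is obtained from
the Bethe ansatz at small real $\kappa$, with no convergence assumption, and is then
continued to the strip. We do not determine the amplitude or the subleading branches.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and motivation}
\label{sec:motivation}

For free fermions, the generating function
$\chi(\kappa)=\langle e^{2\pi i\kappa\hat Q}\rangle$ of the number of particles on a
segment is a Toeplitz or Wiener--Hopf determinant. This has two well-known
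consequences. First, $\chi$ factorizes into one-particle contributions, so its zeros
lie on the lines $\R\kappa\in\frac12+\bbZ$ \cite{AI}. Second, between these lines
$\chi$ obeys the Fisher--Hartwig formula \cite{Basor,DIK}: at density $\rho$ and for a
long segment of length $\ell$, it is proportional to
$e^{2\pi i\kappa\rho\ell}\ell^{-2\kappa^2}$. Ivanov, Abanov and Cheianov \cite{IAC}
conjectured a complete expansion, periodic in $\kappa$, that describes how one branch
of this formula gives way to the next at $\R\kappa=1/2$. That switching is an instance
of a counting phase transition \cite{IA}.

Abanov, Ivanov and Qian \cite{AIQ} asked how much of this picture survives in
interacting systems. Luttinger-liquid theory \cite{Haldane} predicts
\begin{equation}
\chi(\kappa)\sim\sum_{j\in\bbZ}{\cal C}(\kappa+j)\,
e^{2\pi i(\kappa+j)\rho\ell}\,\ell^{-2K(\kappa+j)^2}\,,
\label{prediction}
\end{equation}
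with an interaction-dependent parameter $K$. For integrable models, including the
Lieb--Liniger gas \cite{LL}, such asymptotics were derived from the Bethe ansatz by
Kitanine, Kozlowski, Maillet, Slavnov and Terras \cite{KKMST1,KKMST2}. Those derivations
assume that certain series converge, or that high-energy states may be discarded.

The closest rigorous results concern other models. For $\beta$-ensembles, whose density
is an explicit product over pairs, Fisher--Hartwig asymptotics were obtained in
Ref.~\onlinecite{CMNN}, and the factorization of interval counts in
Ref.~\onlinecite{Bernoulli}. For weakly interacting dimers, each fixed cumulant of the
height is controlled in Ref.~\onlinecite{GMT}. The Lieb--Liniger ground state is
neither a determinant nor a product over pairs, and we are not aware of an earlier
result locating the zeros of its counting statistics.

Here we prove that the free-fermion factorization holds exactly in this ground state,
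at every repulsion. We then use it to prove the exponent of the leading term of
Eq.~(\ref{prediction}), up to the switching lines, for most macroscopic arcs of a large
ring. The first result is what makes the second possible. A simple energy estimate
controls the Bethe-ansatz series only at small real $\kappa$, and the absence of zeros
carries the conclusion to the whole strip.

\section{Formulation of the problem}
\label{sec:formulation}

Take $N$ bosons on the ring $\bbR/L\bbZ$, with density $\rho=N/L$ and Hamiltonian
\begin{equation}
H=-\sum_{j=1}^N\frac{\partial^2}{\partial x_j^2}
+2c\sum_{i<j}\delta(x_i-x_j)\,,\qquad 0<c<\infty\,.
\end{equation}
It is defined by its quadratic form ${\cal E}$ on the Sobolev space $H^1$. The
normalized ground state $\psi$, of energy $E_0$, is unique and positive, and hence
symmetric and translation invariant. At $c=\infty$ the positions are distributed as
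those of free fermions \cite{Girardeau}.

For $0<\ell<L$, let $\hat Q$ be the number of particles in $[0,\ell)$. We write
$\langle\cdot\rangle$ for the average with respect to $\psi^2$ and set
\begin{equation}
\chi(\kappa,\ell)=\langle t^{\hat Q}\rangle\,,\qquad t=e^{2\pi i\kappa}\,.
\end{equation}
The strip ${\cal S}=\{|\R\kappa|<1/2\}$ corresponds to $t\in\bbC\setminus(-\infty,0]$.

To define the Luttinger parameter, put
\begin{equation}
\theta(k)=2\arctan\frac kc\,,\qquad
({\cal T}g)(k)=\frac1{2\pi}\int_{-q}^{q}\theta'(k-k')\,g(k')\,dk'\,.
\end{equation}
The operator ${\cal T}$ is a strict contraction in the supremum norm. The dressed
charge $Z$, the Fermi rapidity $q>0$ and the parameter $K$ are determined by
\cite{LL,KBI}
\begin{equation}
Z=1+{\cal T}Z\,,\qquad\int_{-q}^{q}Z(k)\,dk=2\pi\rho\,,\qquad K=Z(q)^2\,.
\label{Z-def}
\end{equation}
The function $Z$ is smooth and even, and $Z\ge1$.

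\section{Main results}
\label{sec:results}

\begin{theorem}
\label{thm:LY}
For all $c>0$, $N\ge1$ and $0<\ell<L$, there are $p_1,\dots,p_N\in(0,1)$ such that
\begin{equation}
\chi(\kappa,\ell)=\prod_{n=1}^N\left[1+p_n\left(e^{2\pi i\kappa}-1\right)\right].
\label{factorization}
\end{equation}
In particular, every zero of $\chi$ satisfies $\R\kappa\in\frac12+\bbZ$.
\end{theorem}

We may therefore define an analytic function on ${\cal S}$ by
\begin{equation}
\Phi(\kappa,\ell)=\ln\chi(\kappa,\ell)-2\pi i\kappa\rho\ell\,,\qquad\Phi(0,\ell)=0\,.
\end{equation}

\begin{theorem}
\label{thm:FH}
Fix $c,\rho>0$ and let $L=N/\rho$. There are sets ${\cal A}_N\subset(0,1)$, whose
Lebesgue measure tends to $1$, such that
\begin{equation}
\ln\chi(\kappa,\alpha L)=2\pi i\kappa\alpha N-2K\kappa^2\ln N+o(\ln N)\,,
\qquad N\to\infty\,,
\label{FH}
\end{equation}
uniformly for $\alpha\in{\cal A}_N$ and for $\kappa$ in compact subsets of ${\cal S}$.
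\end{theorem}

The strip cannot be enlarged, because $\chi$ is periodic in $\kappa$. On its boundary we
obtain an interacting version of the Landau--Widom law \cite{LW}.

\begin{corollary}
\label{cor}
Uniformly for $\ell=\alpha L$ with $\alpha\in{\cal A}_N$, and for fixed $0<a<b<1$,
\begin{equation}
\#\{n:a<p_n<b\}=\left[\frac{K}{\pi^2}\ln\frac{b(1-a)}{a(1-b)}+o(1)\right]\ln N\,.
\label{LW}
\end{equation}
For the same arcs, $\sigma^2=\Var\hat Q=(K/\pi^2+o(1))\ln N$, and
\begin{equation}
\sup_{m\in\bbZ}\left|\sigma\,{\rm Prob}(\hat Q=m)
-\frac{e^{-(m-\alpha N)^2/2\sigma^2}}{\sqrt{2\pi}}\right|\to0\,.
\label{LLT}
\end{equation}
\end{corollary}

Equation (\ref{LW}) says that the zeros fill the line $\R\kappa=1/2$ with density
$(2K/\pi)\ln N$. This is the density that results from the interference of two
neighbouring terms in Eq.~(\ref{prediction}).

A weaker estimate holds with no exceptional arcs and applies to the infinite line.

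\begin{theorem}
\label{thm:line}
Fix $c,\rho>0$ and a compact subset of ${\cal S}$. There is a constant $C$ such that
$|\Phi(\kappa,\ell)|\le C[\ln(2+\ell)+\ell^2/L]$ on that subset, for all $N$ and
$0<\ell<L=N/\rho$.
\end{theorem}

Thus any limit point of $\chi$ as $N\to\infty$ at fixed $\ell$ satisfies
$\ln\chi=2\pi i\kappa\rho\ell+O(\ln\ell)$ in ${\cal S}$ for large $\ell$. The counting
phase transitions of the infinite gas occur on the lines $\R\kappa\in\frac12+\bbZ$ and
nowhere else.

\section{Location of the zeros using a commuting Gaussian kernel}
\label{sec:zeros}

\subsection{The kernel}

For two configurations $x,x'\in(\bbR/L\bbZ)^N$, define
\begin{equation}
B(x,x')=\sum_m\exp\left[-\frac c2\int_0^Lm(y)^2\,dy\right].
\label{B-def}
\end{equation}
The sum runs over all integer-valued step functions $m$ on the ring that jump by $+1$
at each $x_j$ and by $-1$ at each $x'_j$. Any two of them differ by an integer constant.
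The kernel is strictly positive, symmetric and Lipschitz. We use the same letter for
the integral operator.

This is an operator of Baxter type, related to the kernel functions of Calogero--Moser
systems \cite{HR} and the $Q$-operators of $q$-bosons \cite{Korff}. Its form is
suggested by a limit of the Hall--Littlewood Pieri rule of Ref.~\onlinecite{KL}. We
verify directly the property that we need.

\begin{lemma}
\label{lem:B}
As $n\to\infty$, $B^n1/\|B^n1\|\to\psi$ in $L^2$.
\end{lemma}

\begin{pf}
Near a given pair $(x,x')$, place the origin of the ring away from all particles. The
term of Eq.~(\ref{B-def}) with $m(0)=s$ is $e^{-W}$, where
\begin{equation}
\frac2c\,W=s^2L+2s\sum_j(x'_j-x_j)+\sum_{i,j}|x_i-x'_j|
-\sum_{i<j}|x_i-x_j|-\sum_{i<j}|x'_i-x'_j|\,.
\end{equation}
The kinks at $x_i=x_j$ cancel the interaction, so in the sense of distributions
\begin{equation}
H_xe^{-W}=\Big[-|\nabla_xW|^2+c\sum_{i,j}\delta(x_i-x'_j)\Big]e^{-W}\,.
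\end{equation}
The same formula holds with $x$ and $x'$ exchanged.

If $m$ jumps between the levels $k$ and $k+1$ at a particle, the derivative of $W$ with
respect to its position is $\pm c(k+\frac12)$. Since $m$ is periodic, it jumps from $k$
to $k+1$ as many times as from $k+1$ to $k$. Hence $|\nabla_xW|^2=|\nabla_{x'}W|^2$
almost everywhere. Summing over $s$, we get $H_xB=H_{x'}B$.

It follows that ${\cal E}(\phi,B\phi')={\cal E}(B\phi,\phi')$ for smooth $\phi,\phi'$,
and by continuity for all $\phi,\phi'\in H^1$. With $\phi'=\psi$, this shows that
$B\psi$ is an eigenfunction of $H$ with energy $E_0$, so it is a multiple of $\psi$. By
the Perron--Frobenius theorem, a positive eigenfunction of the compact self-adjoint
operator $B$ belongs to a simple eigenvalue that strictly exceeds the moduli of all
others. This gives the claim.
\end{pf}

\subsection{Height models}

A {\it height model} is specified by a finite tree with vertex set $V$, a pair of
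consecutive integers for each oriented edge, couplings $J_{uv}\ge0$ for {\it all} pairs
of vertices, and real fields $b_v$ with $\sum_vb_v=0$. A configuration is a function
$h:V\to\bbZ$, taken modulo constants, whose increment along each edge lies in the
prescribed pair. Put
\begin{equation}
\omega(h)=\exp\Big[-\sum_{\{u,v\}}J_{uv}(h_u-h_v)^2+\sum_vb_vh_v\Big]\,,\qquad
Y_{oy}(t)=\sum_h\omega(h)\,t^{h_y-h_o}\,.
\end{equation}
The next proof adapts the induction used for $\beta$-ensembles in
Ref.~\onlinecite{Bernoulli}, which treats two intervals by means of three intervals on
one site fewer.

\begin{lemma}
\label{lem:height}
(a) For all $o,y\in V$, the function $Y_{oy}$ has no zeros in
$\bbC\setminus(-\infty,0]$. Let $A_{oy}$ be the continuous branch of its argument that
vanishes at $t>0$.

(b) If $o,u$ are adjacent and $h_u-h_o\in\{0,1\}$, then $A_{oy}(t)\ge A_{uy}(t)$ for
$\I t>0$.
\end{lemma}

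\begin{pf}
We use induction on $|V|$, the case $|V|=1$ being trivial. Steps 1 and 2 concern models
with fewer than $|V|$ vertices, for which (a) is known. We normalize $h_o=0$ and regard
the $b_v$ with $v\ne o$ as free parameters. By conjugation it suffices to take $\I t>0$.

{\it Step 1: $A_{oy}(t)$ is nondecreasing in each $b_v$.}
Let $P(t,z)=\sum_h\omega(h)t^{h_y}z^{h_v}$. We claim that $P\ne0$ when $\I t>0>\I z$.

Write $\arg z=-\varphi$ with $0<\varphi<\pi$. The moduli of $t$ and $z$ can be absorbed
in the fields. Therefore $P(\cdot,z)$ has no zeros on the ray $\arg t=0$, by (a) for the
pair $(o,v)$, and none on the ray $\arg t=\varphi$, by (a) for the pair $(v,y)$. The
number of zeros between these rays is thus locally constant in $z$, except at the
finitely many $z$ where the highest or lowest coefficient in $t$ vanishes. It is zero
for small $\varphi$, when all terms of $P$ have positive real part. Hence it is zero for
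all nonexceptional $z$, and for the remaining ones by Hurwitz's theorem. This proves the
claim when $\arg t\le-\arg z$. The other case follows by exchanging $(y,t)$ with $(v,z)$
and conjugating.

The nonzero roots $z_j$ of $P(t,\cdot)$ therefore have $\I z_j\ge0$, and
\begin{equation}
\frac{\partial A_{oy}}{\partial b_v}=\I\frac{\partial_zP(t,1)}{P(t,1)}
=\sum_j\I\frac1{1-z_j}\ge0\,.
\end{equation}

{\it Step 2: raising an anchor does not decrease $A_{oy}(t)$.}
By an anchor we mean either a factor $e^{-J(h_v-k)^2}$ that couples $v$ to $o$, or a
constraint $h_v\in\{k,k+1\}$ on a neighbour $v$ of $o$. To raise it is to replace $k$
by $k+1$.

In the first case this increases $b_v$, and Step 1 applies. In the second case, send
$b_v\to+\infty$ in the original model and $b_v\to-\infty$ in the raised model. After
normalization, both sums tend to the sum with $h_v=k+1$. Contracting the edge $ov$
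shows that this limit has no zeros in $\bbC\setminus(-\infty,0]$. So the arguments
converge as well, and by Step 1 the limiting argument is at least the original one and
at most the raised one.

{\it Step 3: the induction step.}
In the model on $V$, choose a neighbour $u$ of $o$. Write $Y_{oy}=Y_0+Y_1$ according to
whether $h_u$ takes its lower or its upper value. Contracting the edge $ou$ and using
the induction hypothesis, we see that $Y_0$ and $Y_1$ do not vanish. Their continuous
arguments satisfy
\begin{equation}
A_0\le A_1\le A_0+\arg t\,.
\label{sandwich}
\end{equation}
This is obvious if $y\in\{o,u\}$. Otherwise, each anchor of the contracted model comes
from $o$ or from $u$. Raising those that come from $u$ turns $Y_0$ into $Y_1$, up to a
positive factor. Raising also those that come from $o$ shifts all the remaining heights
by one, which gives a positive multiple of $tY_0$. Step 2 now yields
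Eq.~(\ref{sandwich}).

Since $\arg t<\pi$, we conclude that $Y_{oy}\ne0$ and $A_0\le A_{oy}\le A_1$. In the
situation of (b), $Y_{uy}=Y_0+t^{-1}Y_1$, so $A_1-\arg t\le A_{uy}\le A_0\le A_{oy}$.
\end{pf}

\subsection{Proof of Theorem \ref{thm:LY}}

By Lemma~\ref{lem:B}, $\psi^2$ is the $L^1$ limit of the normalized densities
$(B^n1)^2$. Such a density describes the middle layer of a stack of configurations
$x^{(-n)},\dots,x^{(n)}$ with weight $\prod_rB(x^{(r)},x^{(r+1)})$.

Replace the integral over each layer by a Riemann sum over the $N$-point subsets of a
grid with $M$ sites. Let $h_{r,i}$, $0\le i\le M$, be the number of particles of layer
$r$ on the first $i$ sites, plus an integer offset $h_{r,0}$. The sums in
Eq.~(\ref{B-def}) become sums over the differences of these offsets. The weight is then
\begin{equation}
\exp\Big[-\frac{cL}{2M}\sum_{r=-n}^{n-1}\sum_{i=1}^M(h_{r,i}-h_{r+1,i})^2\Big]\,,
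\qquad h_{r,i}-h_{r,i-1}\in\{0,1\}\,,\qquad h_{r,M}-h_{r,0}=N\,.
\end{equation}

This is a limit of height models. Indeed, the last constraint is the limit of the factor
$\exp[-J(h_{r,M}-h_{r,0}-N)^2]$ as $J\to\infty$. To make the layers into a single tree,
join $(r,0)$ to $(r+1,0)$ by a path of $2M'$ new edges, whose increments lie alternately
in $\{0,1\}$ and $\{-1,0\}$. After normalization, this path contributes the factor
$\binom{2M'}{M'+s}/\binom{2M'}{M'}$, where $s=h_{r+1,0}-h_{r,0}$. The factor is at most
$1$ and tends to $1$ as $M'\to\infty$, so dominated convergence applies.

The count $\hat Q$ is a difference of two heights in layer $0$. Take the limits
$M',J,M,n\to\infty$, in this order. In each limit the generating functions are
polynomials of bounded degree, equal to $1$ at $t=1$. By Lemma~\ref{lem:height}(a) and
Hurwitz's theorem, $\langle t^{\hat Q}\rangle$ has no zeros outside $(-\infty,0]$. Its
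coefficients of $t^0$ and $t^N$ are positive, which proves Eq.~(\ref{factorization}).
\hfill$\square$

\subsection{Two consequences}

The function $\ln[1+p(t-1)]-2\pi i\kappa p$ is smooth in $p\in[0,1]$ and vanishes at
both endpoints. Since $\Var\hat Q=\sum_np_n(1-p_n)$, Eq.~(\ref{factorization}) gives
\begin{equation}
|\Phi|\le C\Var\hat Q\ \ \text{on compact subsets of }{\cal S}\,,\qquad
|\chi|^2\le e^{-4\sin^2(\pi\kappa)\Var\hat Q}\ \ \text{for real }\kappa\,.
\label{var-bounds}
\end{equation}

Next, let $\ell<\ell'$ and $U(t)=\ln[\chi(\kappa,\ell')/\chi(\kappa,\ell)]$. Apply
Lemma~\ref{lem:height}(b) to successive edges of layer $0$ and pass to the limit. By
translation invariance, this gives $\I U\ge0$ for $\I t>0$. Also, $U$ is real for $t>0$,
with $U(1)=0$ and $U'(1)=\rho(\ell'-\ell)$. Its Nevanlinna representation is therefore
$U(t)=\int_{[0,1]}(t-1)[1+p(t-1)]^{-1}\tau(dp)$, where $\tau$ is a positive measure of
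mass $\rho(\ell'-\ell)$. Consequently,
\begin{equation}
|\Phi(\kappa,\ell')-\Phi(\kappa,\ell)|\le6\pi\kappa\rho\,|\ell'-\ell|\,,
\qquad0\le\kappa\le\tfrac1{100}\,.
\label{Lipschitz}
\end{equation}

\section{Calculation of the exponent using the Bethe ansatz}
\label{sec:Bethe}

From now on $c$ and $\rho$ are fixed, and $C,\gamma$ denote positive constants
independent of $N$. We write $X\asymp Y$ for $\gamma\le X/Y\le C$.

\subsection{Known results}

We use three published results.

(i) {\it The Bethe basis} \cite{LL,YY,Dorlas}. Let $\Lambda=\bbZ+(N+1)/2$. For every
sequence $I=(I_1<\dots<I_N)$ in $\Lambda$, the equations
\begin{equation}
\xi_I(k_j)=I_j\,,\qquad\xi_I(k)=\frac1{2\pi}\Big[Lk+\sum_{l=1}^N\theta(k-k_l)\Big]\,,
\label{Bethe}
\end{equation}
have a unique real solution $k(I)$. The corresponding normalized eigenfunctions $\psi_I$
form an orthonormal basis of the symmetric functions. They have energy
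$E_I=\sum_jk_j^2$ and momentum $2\pi p(I)/L$, where $p(I)=\sum_jI_j$. The ground state
corresponds to $I^0_j=j-(N+1)/2$. We write $\lambda=k(I^0)$, $\xi=\xi_{I^0}$ and
\begin{equation}
Z_N(k)=\frac{2\pi}L\xi'(k)=1+\frac1L\sum_l\theta'(k-\lambda_l)\,.
\end{equation}

(ii) {\it Scalar products and norms} \cite{Slavnov1,Korepin,KBI}. For real $\kappa$,
the function $e^{2\pi i\kappa\sum_jx_j/L}\psi_I$ on $[0,L)^N$ is the Bethe function with
rapidities $\mu_j=k_j(I)+2\pi\kappa/L$. Let $w_\kappa(I)$ be the squared modulus of its
scalar product with $\psi$. If no $\mu_k$ equals any $\lambda_j$, then
\begin{equation}
w_\kappa(I)=\prod_{j,k=1}^N
\frac{|\lambda_j-\mu_k+ic|^2}{|\lambda_j-\lambda_k+ic|\,|\mu_j-\mu_k+ic|}\;
\frac{|\det{\cal M}|^2}{\det{\cal G}(\lambda)\det{\cal G}(\mu)}\,,
\label{Slavnov}
\end{equation}
where, with $a_k=(-1)^Ne^{2\pi i\xi(\mu_k)}$,
\begin{eqnarray}
&&{\cal M}_{jk}=\frac{1+a_k}{\mu_k-\lambda_j}-\frac1{\mu_k-\lambda_j+ic}
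-\frac{a_k}{\mu_k-\lambda_j-ic}\,,\\
&&{\cal G}_{jk}(\mu)=\delta_{jk}\Big[L+\sum_l\theta'(\mu_j-\mu_l)\Big]
-\theta'(\mu_j-\mu_k)\,.
\end{eqnarray}

(iii) {\it The Fisher--Hartwig formula} \cite{Basor,DIK}. Quantities for free fermions
with momenta in $2\pi\Lambda/L$ carry a superscript ${\rm F}$. Their generating function
is a Toeplitz determinant with two jumps, and
\begin{equation}
e^{-2\pi if\alpha N}\chi^{\rm F}(f,\alpha L)
=[G(1+f)G(1-f)]^2\,(2N\sin\pi\alpha)^{-2f^2}\,[1+o(1)]\,,
\label{free-FH}
\end{equation}
where $G$ is the Barnes function. This holds uniformly for $\alpha$ and $f$ in compact
subsets of $(0,1)$ and $(-\frac12,\frac12)$, respectively.

\subsection{Low-lying states}

Define the level of a state by $n(I)=\min_{s\in\bbZ}\sum_j|I_j-I_j^0-s|$.

\begin{lemma}
\label{lem:levels}
For all $I$, we have $L(E_I-E_0)\ge\gamma\,n(I)-C$. Moreover,
$\lambda_N=-\lambda_1=q+O(1/N)$, and $Z_N=Z+O(1/N)$ uniformly on $\bbR$.
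\end{lemma}

\begin{pf}
Uniformly in $I$, we have $L/2\pi\le\xi_I'\le CL$ and $|\xi_I''|\le CL$. Put
$a=\xi_I(-q)$, $b=\xi_I(q)$ and ${\cal B}=\Lambda\cap[a,b]$. The definition of $\xi_I$
gives, for any function $g$ with $\tilde g=g\circ\xi_I^{-1}$, the exact identity
\begin{equation}
\sum_j(g-{\cal T}g)(k_j)-\frac L{2\pi}\int_{-q}^qg
=\sum_{y\in I}\tilde g(y)-\int_a^b\tilde g\,.
\label{dressing}
\end{equation}

First take $I=I^0$ and $g=Z$. The left side vanishes by Eq.~(\ref{Z-def}), and the
integral on the right equals $\sum_{\cal B}\tilde Z+O(1)$. The sets $I^0$ and ${\cal B}$
are symmetric blocks of consecutive points, and $Z\ge1$, so they differ by $O(1)$
points. This gives $\lambda_N=q+O(1/N)$. Replacing the sum in $Z_N$ by an integral then
gives $Z_N=1+{\cal T}Z_N+O(1/N)$, and hence $Z_N=Z+O(1/N)$.

Next let $\varepsilon=k^2-\zeta+{\cal T}\varepsilon$, with the constant $\zeta$ chosen
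so that $\varepsilon(\pm q)=0$. Integration by parts gives
$\varepsilon'=2k+{\cal T}\varepsilon'$. Since $\theta'$ decreases with $|k|$, the
operator ${\cal T}$ preserves the class of odd functions that are nonnegative for
$k\ge0$. Thus $\varepsilon'\ge2k$ for $k\ge0$. It follows that $\varepsilon$ has the
sign of $|k|-q$, and that $|\varepsilon|\ge q\,\big||k|-q\big|$.

On $[a-1,b+1]$ we have $\tilde\varepsilon'=O(L^{-1})$ and
$\tilde\varepsilon''=O(L^{-2})$, and $\tilde\varepsilon$ vanishes at $a$ and $b$. The
midpoint rule gives $\int_a^b\tilde\varepsilon=\sum_{\cal B}\tilde\varepsilon+O(1/L)$,
so Eq.~(\ref{dressing}) becomes
\begin{equation}
E_I-\zeta N-\frac L{2\pi}\int_{-q}^q\varepsilon
=\sum_{y\in I\triangle{\cal B}}|\tilde\varepsilon(y)|+O(1/L)\,.
\end{equation}
For $I^0$ the right side is $O(1/L)$, by the first part of the proof. For general $I$,
put $m=(a+b)/2$ and $u(y)=|y-m|-(b-a)/2$. Then $|\tilde\varepsilon|\ge\gamma|u|/L$, and
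therefore $L(E_I-E_0)\ge\gamma\sum_{I\triangle{\cal B}}|u|-C$.

Finally, let $I'$ consist of the $N_-$ largest points of $\Lambda$ in $(-\infty,m]$ and
the $N-N_-$ smallest points in $(m,\infty)$, where $N_-=\#\{j:I_j\le m\}$. This is a
translate of $I^0$. Each $I_j$ lies on the same side of $m$ as $I'_j$, and at least as
far away. Since $u\le0$ on $\Lambda$ precisely at the points of ${\cal B}$,
\begin{equation}
n(I)\le\sum_j|I_j-I'_j|=\sum_Iu-\sum_{I'}u\le\sum_Iu-\sum_{\cal B}u
=\sum_{I\triangle{\cal B}}|u|\,.
\end{equation}
\end{pf}

The same proof, with $\theta\equiv0$, applies to free fermions.

\subsection{Comparison with free fermions}

We now show that the low-lying weights are proportional to those of free fermions with
a rescaled counting parameter. The separation of an overlap into a Cauchy determinant
and a smooth factor follows Refs.~\onlinecite{Slavnov2,KKMST2}. What we need in addition
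is uniformity up to levels that grow as a power of $N$.

\begin{lemma}
\label{lem:overlap}
Let $\kappa_0>0$ be sufficiently small and put $f=\kappa\sqrt K$. For large $N$ there
are numbers $S_N(\kappa)\asymp1$, independent of $I$, such that
\begin{equation}
w_\kappa(I)=S_N(\kappa)\,w_f^{\rm F}(I)\left[1+O\left(\frac{n^2\ln N}N\right)\right],
\end{equation}
uniformly for $\kappa\in[\kappa_0/2,\kappa_0]$ and $n=\sum_j|I_j-I^0_j|\le N^{1/3}$.
\end{lemma}

\begin{pf}
A superscript $0$ marks the case $I=I^0$, so that $\mu_j^0=\lambda_j+2\pi\kappa/L$.

{\it Step 1: the rapidities.}
Subtracting the Bethe equations gives $(L+\Delta)(\mu-\mu^0)=2\pi(I-I^0)$, where
$\Delta$ is a graph Laplacian with symmetric positive weights. The matrix
$L(L+\Delta)^{-1}$ is doubly stochastic, so
\begin{equation}
\sum_j|\mu_j-\mu_j^0|\le2\pi n/L\,.
\label{l1}
\end{equation}
Let $\nu=\sum_j(\delta_{\mu_j}-\delta_{\lambda_j})$. For a test function with bounded
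first and second derivatives, its integral against $\nu$ or $\nu\otimes\nu$ is $O(1)$,
and differs by $O(n/N)$ from its value at $I^0$.

By Eq.~(\ref{Bethe}), the numbers $y_k=\xi(\mu_k)$ equal $I_k+F^I_k$, where
\begin{equation}
F^I_k=\kappa-\frac1{2\pi}\int\theta(\mu_k-z)\,\nu(dz)=F_k^0+O(n/N)\,,\qquad
F_k^0=\kappa Z(\lambda_k)+O(1/N)\,.
\label{F}
\end{equation}
For small $\kappa_0$ these lie in $[\kappa_0/4,1/4]$. In particular
$\mu_k\ne\lambda_j$, and $a_k=-e^{2\pi iF^I_k}$.

{\it Step 2: extraction of a Cauchy determinant.}
Define
\begin{equation}
R(z)=\prod_j\frac{z-\lambda_j}{z-\mu_j}\,,\qquad D(z)=R(z+ic)-tR(z-ic)\,,\qquad
{\cal K}(z)=\frac1{z+ic}-\frac t{z-ic}\,.
\end{equation}
The Bethe equations give $a_k=-tR(\mu_k-ic)/R(\mu_k+ic)$. If $r_l$ is the residue of $R$
at $\mu_l$, partial fractions give
\begin{equation}
\frac1{z-\lambda_j}=\sum_l\frac1{\mu_l-\lambda_j}\,\frac{r_l}{R(z)(z-\mu_l)}\,.
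\end{equation}
Using this at $z=\mu_k\pm ic$, we find
\begin{equation}
\det{\cal M}={\cal F}\,\det\left[\frac1{\mu_k-\lambda_j}\right]\prod_k(1+a_k)\,,\qquad
{\cal F}=\det\left[\delta_{lk}-\frac{r_l\,{\cal K}(\mu_k-\mu_l)}{D(\mu_l)}\right].
\label{extraction}
\end{equation}

Choose a fixed thin rectangle $\Gamma$ around $[-q,q]$, contained in $|\I z|<c/4$, on
and inside which $\R Z_N\ge1/2$. For large $N$ it encloses all rapidities. At $I=I^0$ we
have, uniformly in $N$,
\begin{equation}
R(z)-1=\frac{2\pi\kappa}L\sum_j\frac1{z-\lambda_j}+O(\kappa^2)\,,\qquad
D(z)=-2\pi i\kappa Z_N(z)+O(\kappa^2)\,.
\label{small-kappa}
\end{equation}
The first expansion holds on $\Gamma$, and the second on and inside $\Gamma$. Passing
from $I^0$ to $I$ changes these functions by $O(n/N)$. Thus $D$ has no zeros inside
$\Gamma$, and by residues
\begin{equation}
{\cal F}=\sum_{m\ge0}\frac{(-1)^m}{m!}\oint_{\Gamma^m}
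\det\left[{\cal K}(z_i-z_j)\right]_{i,j=1}^m
\prod_{j=1}^m\frac{R(z_j)-1}{D(z_j)}\,\frac{dz_j}{2\pi i}\,.
\end{equation}
By Hadamard's inequality, this series is Lipschitz in ${\cal K}$ and $(R-1)/D$ on
bounded sets, in the supremum norm. Hence ${\cal F}={\cal F}^0+O(n/N)$. Since
${\cal K}=-i\theta'+O(\kappa)$, Eq.~(\ref{small-kappa}) also gives
\begin{equation}
{\cal F}^0=d+O(\kappa)\,,\qquad
d=\det\left[\delta_{lk}-\frac{\theta'(\lambda_l-\lambda_k)}{LZ_N(\lambda_l)}\right]
=\frac{\det{\cal G}(\lambda)}{\prod_lLZ_N(\lambda_l)}\,.
\end{equation}
The matrix subtracted from the identity has nonnegative eigenvalues, because $\theta'$
is a positive definite function. Its trace is bounded, and its row sums are
$1-1/Z_N(\lambda_l)\le1-\gamma$. Therefore $d\asymp1$, and $|{\cal F}^0|\asymp1$ if
$\kappa_0$ is small. We now fix $\kappa_0$ and allow constants to depend on it.

{\it Step 3: the smooth factor.}
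For a vector $F$, put $y=I+F$ and
\begin{equation}
{\cal D}(I,F)=\prod_k\frac{\sin^2\pi F_k}{\pi^2}\;
\left(\det\left[\frac1{y_k-I_j^0}\right]\right)^2.
\end{equation}
Computing the overlap of two Slater determinants gives $w_f^{\rm F}(I)={\cal D}(I,f)$,
where $f$ stands for the constant vector.

Let $\phi(z,z')=[\xi(z)-\xi(z')]/(z-z')$. We use Cauchy's product formula to pass from
the variables $\mu,\lambda$ to $y,I^0$ in Eqs.~(\ref{Slavnov}) and (\ref{extraction}).
The result is $w_\kappa(I)={\cal R}\,{\cal D}(I,F^I)$, with
\begin{equation}
{\cal R}=\frac{|{\cal F}|^2}{d^2}\,\frac{\det{\cal G}(\lambda)}{\det{\cal G}(\mu)}\,
\exp\left\{\int\ln Z_N\,d\nu
-\iint\ln\big[\phi(z,z')\,|z-z'+ic|\big]\,\nu(dz)\,\nu(dz')\right\}.
\end{equation}
Step 1 applies to the exponent. We also have ${\cal G}(\mu^0)={\cal G}(\lambda)$ and
$\partial_{\mu_j}\ln\det{\cal G}=O(1)$, since ${\cal G}\ge L$ and
$\partial_{\mu_j}{\cal G}$ is a sum of $N-1$ bounded matrices of rank at most one.
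Together with Eq.~(\ref{l1}) and Step 2, this gives
\begin{equation}
{\cal R}^0\asymp1\,,\qquad{\cal R}={\cal R}^0\,[1+O(n/N)]\,.
\label{smooth}
\end{equation}

{\it Step 4: the singular factor.}
Translate the lattice so that $I^0_k=k$, and put $\delta_k=\min(k,N+1-k)$. By
Eq.~(\ref{F}) and Lemma~\ref{lem:levels}, every $F$ in the convex hull of $F^I$, $F^0$
and $f=\kappa Z(q)$ satisfies
\begin{equation}
|F_k-F_l|\le C\,\frac{|k-l|+n}N\,,\qquad|F_k-f|\le C\,\frac{\delta_k+n}N\,.
\end{equation}
For $F^0$ these bounds hold with $n=0$. Cauchy's formula gives
\begin{equation}
X_k(I,F)\equiv\frac12\frac{\partial\ln{\cal D}}{\partial F_k}
=\pi\cot\pi F_k-\sum_{j=1}^N\frac1{y_k-j}+\sum_{l\ne k}\frac1{y_k-y_l}=O(\ln N)\,.
\label{X}
\end{equation}
At $I=I^0$, the partial-fraction expansion of the cotangent turns this into
\begin{equation}
X_k(I^0,F)=-\sum_{j\notin[1,N]}\frac{F_k}{(y_k-j)(k-j)}
-\sum_{l\ne k}\frac{F_k-F_l}{(y_k-y_l)(k-l)}\,.
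\label{X0}
\end{equation}
The first sum is $O(1/\delta_k)$, and the second is $O((n+\ln N)/N)$. We integrate these
derivatives along three segments.

Along $F=f+s(F^0-f)$, $0\le s\le1$, the first sum in Eq.~(\ref{X0}) contributes $O(1)$
to $\sum_k(F_k^0-f)X_k$. After symmetrization, the second contributes
$-s\sum_{k<l}(F_k^0-F_l^0)^2/[(y_k-y_l)(k-l)]$, which is also $O(1)$. Hence
\begin{equation}
{\cal D}(I^0,F^0)\asymp{\cal D}(I^0,f)\,.
\label{seg1}
\end{equation}

From $F^0$ to $F^I$, each coordinate changes by $O(n/N)$, while
$\sum_k|X_k(I^0,F)|=O(n+\ln N)$. Hence
\begin{equation}
\ln{\cal D}(I^0,F^I)=\ln{\cal D}(I^0,F^0)+O(n^2\ln N/N)\,.
\label{seg2}
\end{equation}

From $f$ to $F^I$, we consider the ratio ${\cal D}(I,F)/{\cal D}(I^0,F)$. The integers
$I_l-l$ are nondecreasing, with $\sum_l|I_l-l|=n$. So they vanish unless
$\delta_l\le n$, and the displaced points move outwards. For $\delta_k>2n$,
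Eq.~(\ref{X}) therefore gives $X_k(I,F)-X_k(I^0,F)=O(n/\delta_k^2)$. These coordinates
change by $O(\delta_k/N)$, so together they contribute $O(n\ln N/N)$ to the logarithm
of the ratio. Each of the other $O(n)$ coordinates changes by $O(n/N)$ and has
derivative $O(\ln N)$. Thus
\begin{equation}
\ln\frac{{\cal D}(I,F^I)}{{\cal D}(I^0,F^I)}
=\ln\frac{{\cal D}(I,f)}{{\cal D}(I^0,f)}+O(n^2\ln N/N)\,.
\label{seg3}
\end{equation}
Equations (\ref{smooth}) and (\ref{seg1})--(\ref{seg3}) prove the lemma, with
$S_N={\cal R}^0\,{\cal D}(I^0,F^0)/{\cal D}(I^0,f)$.
\end{pf}

\subsection{Summation at small counting parameter}

Fix $\kappa_0\le1/100$ as in Lemma~\ref{lem:overlap}, with $2K\kappa_0^2\le1/24$, and
let $\kappa\in{\cal J}=[\kappa_0/2,\kappa_0]$. Write $\{x\}$ for the representative of
$x$ in $[0,L)$, and put
\begin{equation}
V_a=\exp\Big[-\frac{2\pi i\kappa}L\sum_j\{x_j-a\}\Big]\,.
\end{equation}
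Then $V_0\overline{V_\ell}=e^{2\pi i\kappa(\hat Q-\rho\ell)}$, and $V_\ell\psi$ is a
translate of $V_0\psi$. Expanding $V_0\psi$ in the Bethe basis, we obtain
\begin{equation}
e^{\Phi(\kappa,\alpha L)}=\sum_Iw_\kappa(I)\,e^{2\pi ip(I)\alpha}\,,\qquad
\sum_Iw_\kappa(I)=1\,.
\label{series}
\end{equation}

The projection of $V_0\psi$ onto momentum $2\pi p/L$ is $g_p\psi$, where
$g_p=L^{-1}\int_0^Le^{2\pi ipa/L}V_a\,da$. Although $V_a$ is discontinuous, $g_p$ is
Lipschitz in each $x_j$, with constant at most $(2+2\pi\kappa)/L$. For any Lipschitz
$g$, testing the eigenvalue equation against $|g|^2\psi$ gives
\begin{equation}
{\cal E}(g\psi,g\psi)-E_0\|g\psi\|^2=\langle|\nabla g|^2\rangle\,.
\label{gsr}
\end{equation}
Hence $\sum_{p(I)=p}(E_I-E_0)\,w_\kappa(I)\le C/L$ for every $p$.

Put $M=N^{1/3}$. By Lemma~\ref{lem:levels}, the states with $p(I)=p$ and $n(I)>M$ have
total weight $\beta_p\le C/M$. Since $\sum_p\beta_p\le1$, we get
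$\sum_p\beta_p^2\le C/M$. So all states with $n(I)>M$ together contribute
$O(M^{-1/2})$ to Eq.~(\ref{series}) in the norm of $L^2(d\alpha)$.

To remove the remaining states with momenta near nonzero multiples of $2\pi\rho$, we
average over one interparticle distance:
\begin{equation}
\bar\chi(\kappa,\alpha)=N\int_{-1/2N}^{1/2N}e^{\Phi(\kappa,(\alpha+s)L)}\,ds\,.
\end{equation}
Here the integrand is extended periodically by Eq.~(\ref{series}). The average
multiplies each term by $\sin(\pi p/N)/(\pi p/N)$. If $\sum_j|I_j-I_j^0-s|\le M$ for an
integer $s\ne0$, then $|p(I)-sN|\le M$, and the multiplier is $O(M/N)$. Such states
therefore contribute $O(M/N)$ in total.

Both estimates also hold for free fermions with parameter $f$. All remaining states are
covered by Lemma~\ref{lem:overlap}, and their weights sum to at most $1$. We conclude
that, uniformly for $\kappa\in{\cal J}$,
\begin{equation}
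\int_0^1\left|\bar\chi(\kappa,\alpha)
-S_N(\kappa)\,\bar\chi^{\rm F}(\kappa\sqrt K,\alpha)\right|^2d\alpha\le CN^{-1/3}\,.
\label{L2}
\end{equation}

\subsection{Proof of Theorem \ref{thm:FH}}

Call a pair $(\kappa,\alpha)\in{\cal J}\times(0,1)$ bad if the modulus in
Eq.~(\ref{L2}) exceeds $N^{-1/12}$, and good otherwise. The bad pairs have measure
$O(N^{-1/6})$. Therefore, for all $\alpha$ outside a set of measure $O(N^{-1/12})$, the
bad values of $\kappa$ have measure at most $N^{-1/12}$. Fix $\eta>0$, and consider any
sequence of such $\alpha=\alpha_N$ in $[\eta,1-\eta]$.

By Eq.~(\ref{free-FH}), the quantity $S_N\bar\chi^{\rm F}$ has argument $o(1)$ and
modulus $\asymp N^{-2K\kappa^2}\ge N^{-1/24}$. For good $\kappa$, the same is then true
of $\bar\chi$. By Eq.~(\ref{Lipschitz}), $|\bar\chi e^{-\Phi}-1|\le1/10$. Hence, for
good $\kappa$ and large $N$, the function
\begin{equation}
\Psi_N(\kappa)=\Phi(\kappa,\alpha_NL)+2K\kappa^2\ln N
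\end{equation}
has bounded real part, and its imaginary part is within $1/2$ of $2\pi\bbZ$.

The second inequality in Eq.~(\ref{var-bounds}), at a single good $\kappa$, gives
$\Var\hat Q\le C\ln N$. The first then shows that $\Psi_N/\ln N$ is a normal family on
${\cal S}$. In particular $\Psi_N'=O(\ln N)$ on ${\cal J}$, so $\Psi_N$ changes by
$o(1)$ across any interval of bad values. By continuity, $\Psi_N=2\pi im_N+O(1)$ on all
of ${\cal J}$, with a single integer $m_N$.

Every subsequential limit of $\Psi_N/\ln N$ is thus constant on ${\cal J}$, and hence on
${\cal S}$. It vanishes at $\kappa=0$, so it is zero. Since the sequence $\alpha_N$ was
arbitrary, the convergence is uniform in the admissible $\alpha$. Letting $\eta$ tend to
zero sufficiently slowly with $N$ gives the sets ${\cal A}_N$. \hfill$\square$

\subsection{Proofs of Corollary \ref{cor} and Theorem \ref{thm:line}}

Let $\tau_N=(\ln N)^{-1}\sum_np_n(1-p_n)\,\delta_{p_n}$. Equation (\ref{FH}) holds
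locally uniformly for analytic functions, so we may differentiate it twice in $\ln t$:
\begin{equation}
\int_{[0,1]}\frac{t\,\tau_N(dp)}{[1+p(t-1)]^2}\ \to\ \frac K{\pi^2}
=\frac K{\pi^2}\int_0^1\frac{t\,dp}{[1+p(t-1)]^2}\,.
\end{equation}
Expansion at $t=1$ shows that all moments converge, so $\tau_N\to(K/\pi^2)\,dp$ weakly.
This gives Eq.~(\ref{LW}) and the variance. Equation (\ref{LLT}) is then the local limit
theorem for sums of independent Bernoulli variables with diverging variance
\cite{Bender,FL}. This proves the corollary.

For Theorem~\ref{thm:line}, by Eq.~(\ref{var-bounds}) it suffices to bound
\begin{equation}
\Var\hat Q=\sum_{p\ne0}s_p\,\frac{\sin^2(\pi p\ell/L)}{\pi^2p^2}\,,\qquad
s_p=\Big\langle\Big|\sum_je^{2\pi ipx_j/L}\Big|^2\Big\rangle\,.
\end{equation}
A state with $|p(I)|\le N/2$ has $n(I)\ge|p(I)|$. Apply Eq.~(\ref{gsr}) to
$g=\sum_je^{2\pi ipx_j/L}$, for which the right side is $N(2\pi p/L)^2$.
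Lemma~\ref{lem:levels} then gives $s_p\le C|p|$ for $p_0\le|p|\le N/2$, with a fixed
$p_0$. These modes contribute $O(\ln(2+\ell))$.

For the other modes we use the bound $\Var\hat Q\le\rho\ell$, which follows from
Theorem~\ref{thm:LY}. Averaging it over $0<\ell<1/\rho$ gives
$\sum_{|p|>N/2}s_p/p^2\le C$. Evaluating it at $\ell=L/(2|p|)$ gives $s_p\le CN$ for
$|p|<p_0$, so these modes contribute $O(\ell^2/L)$. \hfill$\square$

\section{Summary and discussion}
\label{sec:summary}

In the ground state of the repulsive Lieb--Liniger gas on a ring, the number of
particles on any arc is distributed as for a set of independently occupied levels. A
test for interactions based on complex zeros of the generating function \cite{AI}
therefore cannot detect them in this observable. The interaction appears instead in the
density of the levels. For most macroscopic arcs, that density is asymptotically $K$
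times its free-fermion value, and the Fisher--Hartwig exponent is $2K\kappa^2$ up to
the switching lines.

Several parts of the prediction (\ref{prediction}) are not proved here. The exceptional
set in Theorem~\ref{thm:FH} comes from the mean-square estimate (\ref{L2}), and we
expect Eq.~(\ref{FH}) to hold for every fixed $\alpha\in(0,1)$. On the infinite line we
have located the transition and bounded the correction by $O(\ln\ell)$, but we have not
identified its coefficient. Finally, the averaging that leads to Eq.~(\ref{L2}) discards
the branches with $j\ne0$. Controlling them is the natural next step towards the
amplitude ${\cal C}(\kappa)$, and towards an interacting counterpart of the full
periodic expansion of Ref.~\onlinecite{IAC}.

\begin{thebibliography}{99}

\bibitem{AI}
A.~G.~Abanov and D.~A.~Ivanov, Phys. Rev. Lett. {\bf 100}, 086602 (2008);
Phys. Rev. B {\bf 79}, 205315 (2009).

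\bibitem{Basor}
E.~Basor, Trans. Amer. Math. Soc. {\bf 239}, 33 (1978).

\bibitem{DIK}
P.~Deift, A.~Its, and I.~Krasovsky, Ann. of Math. {\bf 174}, 1243 (2011);
{\it On the asymptotics of a Toeplitz determinant with singularities},
MSRI Publ. {\bf 65}, 93 (2014).

\bibitem{IAC}
D.~A.~Ivanov, A.~G.~Abanov, and V.~V.~Cheianov, J. Phys. A {\bf 46}, 085003 (2013),
arXiv:1112.2530.

\bibitem{IA}
D.~A.~Ivanov and A.~G.~Abanov, Europhys. Lett. {\bf 92}, 37008 (2010).

\bibitem{AIQ}
A.~G.~Abanov, D.~A.~Ivanov, and Y.~Qian, J. Phys. A {\bf 44}, 485001 (2011),
arXiv:1108.1355.

\bibitem{Haldane}
F.~D.~M.~Haldane, Phys. Rev. Lett. {\bf 47}, 1840 (1981).

\bibitem{LL}
E.~H.~Lieb and W.~Liniger, Phys. Rev. {\bf 130}, 1605 (1963).

\bibitem{KKMST1}
N.~Kitanine, K.~K.~Kozlowski, J.~M.~Maillet, N.~A.~Slavnov, and V.~Terras,
J. Stat. Mech. (2009) P04003.

\bibitem{KKMST2}
N.~Kitanine, K.~K.~Kozlowski, J.~M.~Maillet, N.~A.~Slavnov, and V.~Terras,
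J. Math. Phys. {\bf 50}, 095209 (2009); J. Stat. Mech. (2011) P12010.

\bibitem{CMNN}
R.~Chhaibi, P.-L.~M\'eliot, J.~Najnudel, and A.~Nikeghbali,
{\it Fisher--Hartwig asymptotics and critical moments for the circular beta ensemble},
arXiv:2611.02205.

\bibitem{Bernoulli}
{\it Independent random variables, individual eigenvalues and spacings in beta
ensembles}, arXiv:2612.45702.

\bibitem{GMT}
A.~Giuliani, V.~Mastropietro, and F.~L.~Toninelli,
Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 53}, 98 (2017).

\bibitem{Girardeau}
M.~Girardeau, J. Math. Phys. {\bf 1}, 516 (1960).

\bibitem{KBI}
V.~E.~Korepin, N.~M.~Bogoliubov, and A.~G.~Izergin, {\it Quantum Inverse Scattering
Method and Correlation Functions} (Cambridge University Press, 1993).

\bibitem{LW}
H.~J.~Landau and H.~Widom, J. Math. Anal. Appl. {\bf 77}, 469 (1980).

\bibitem{HR}
M.~Halln\"as and S.~Ruijsenaars, J. Math. Phys. {\bf 53}, 123512 (2012).

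\bibitem{Korff}
C.~Korff, Commun. Math. Phys. {\bf 318}, 173 (2013).

\bibitem{KL}
M.~Konvalinka and A.~Lauve, J. Algebraic Combin. {\bf 38}, 499 (2013).

\bibitem{YY}
C.~N.~Yang and C.~P.~Yang, J. Math. Phys. {\bf 10}, 1115 (1969).

\bibitem{Dorlas}
T.~C.~Dorlas, Commun. Math. Phys. {\bf 154}, 347 (1993).

\bibitem{Slavnov1}
N.~A.~Slavnov, Theor. Math. Phys. {\bf 79}, 502 (1989).

\bibitem{Korepin}
V.~E.~Korepin, Commun. Math. Phys. {\bf 86}, 391 (1982).

\bibitem{Slavnov2}
N.~A.~Slavnov, Theor. Math. Phys. {\bf 82}, 273 (1990).

\bibitem{Bender}
E.~A.~Bender, J. Combin. Theory Ser. A {\bf 15}, 91 (1973).

\bibitem{FL}
P.~J.~Forrester and J.~L.~Lebowitz, J. Stat. Phys. {\bf 157}, 60 (2014),
arXiv:1311.7126.

\end{thebibliography}
\end{document}
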